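# THE REMAINDER IN THE SEQUENTIAL DESIGN OF EXPERIMENTS FOR INFINITE-DIMENSIONAL FAMILIES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Albert [1] showed that, with infinitely many states of nature and a cost $c$ per trial, the risk of a sequential test can be brought within a factor $1+\epsilon$ of $cb/I(\theta)$, where $b=\log(1/c)$. We determine how much closer one can come. Suppose that there are finitely many experiments, and that the two hypotheses are separated and are compact in the uniform distance between log densities, with entropy $O(\epsilon^{-p})$. Then one procedure has risk at most $c[b/I(\theta)+O(r_p(b))]$, uniformly in $\theta$, where

$$r_p(b)=b^{1/2}\ \ (p<2),\qquad r_2(b)=b^{1/2}\log b,\qquad r_p(b)=b^{p/(p+2)}\ \ (p>2).$$

For each $p$, an example satisfying all of Albert's assumptions shows that no procedure with risk $O(cb)$ at every state can improve this order. For $p>2$, any such procedure that stops when the generalized likelihood ratio crosses fixed thresholds has, in the same example, a remainder of at least the larger order $b^{1-1/p}$. Without an entropy bound, no rate can be guaranteed. For $p\ge2$ we also find, to within $o(r_p(b))$, the least expected sample size at a given state among procedures whose error probabilities are all at most $c$. Its second term is the free energy of a Gaussian process.

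**1. Introduction.** Chernoff [7] found the leading term of the risk in the sequential design problem with finitely many states. Albert [1] extended the result under compactness conditions which put no limit on the dimension of the parameter space. His theorem gives no rate of convergence. It also needs a stopping threshold $(1+\gamma_2)b$ in place of Chernoff's $b$. As he notes in Section 12(c), for the original threshold he could bound the error probability only by $c^{1-o(1)}$. We ask whether these limitations belong to the proof, to the procedure, or to the problem.

Terms beyond the first are known for small parameter spaces. Keener [10] studied second-order efficiency with finitely many states, and [17] treats corrections of order $\sqrt b$ in that setting. Pollak [12] found a term of order $\log b$ for a one-parameter family without design. Degenne, Koolen and Ménard [8] gave non-asymptotic bounds for designs in exponential families. For general hypotheses, Ram and Ramdas [13] and Degenne and Serré [9] identified the leading constant. The next term, with or without a design, is posed in Open Question 7.1 of [9]. Our results address that question for the compact families described above.

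Several ingredients are borrowed. The exponents $p/(p+2)$ and $1-1/p$, and the inferiority of maximum likelihood when $p>2$, are familiar from estimation (Birgé and Massart [3], Yang and Barron [16]). Related entropy bounds occur in sequential prediction [6]. Testing through a finite net goes back to Le Cam [11]. Optimistic choice of a design is from [8], and our allowance for estimation error is modeled on [2]. Information numbers against mixtures, and their superadditivity, appear in [9] and [13]. Replacing the terms of a free energy one at a time by Gaussian terms is a device from spin glass theory [5].

The following problem is our prototype. Coins are arranged in levels $k=1,2,\dots$, with $m_k$ coins on level $k$, and there is one additional coin. Experiment $e_1$ tosses the additional coin. Experiment $e_2$ picks one coin at random from each level and tosses it. The first hypothesis says that every coin is fair. The second says that either the additional coin is biased, or every coin on each level $k$ has a bias of size about $2^{-k}$ in an unknown direction. When all the coins are fair there is nothing to estimate. Even so, the remainder at that state will be as large as the cumulative loss in nonparametric estimation.

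**2. The relevance of mixtures.** This section is motivation only. A test which seldom errs under each alternative also seldom errs under any mixture of alternatives. A mixture may be harder to reject than any of its components.

In the prototype, consider a coin on level $k$ whose heads exceed its tails by $S$. Averaging the likelihood over the two directions of bias contributes $\log\cosh(2^{-k}S)$ to its logarithm. Maximizing contributes $2^{-k}|S|$. After $n$ trials of $e_2$, the totals for level $k$ are of the respective orders

$$\min\{4^{-k}n,\ 2^{-k}\sqrt{nm_k}\}\qquad\text{and}\qquad\min\{2^{-k}n,\ 2^{-k}\sqrt{nm_k}\}.$$

If $m_k=2^{pk}$ with $p>2$, their sums over $k$ are of orders $n^{p/(p+2)}$ and $n^{1-1/p}$. Every test must pay the first amount. The second comes from maximizing the likelihood.

**3. General formulation.** The parameter space $\Theta$ is the disjoint union of nonempty hypotheses $\Theta_1$ and $\Theta_2$, and $a(\theta)$ is the hypothesis not containing $\theta$. There are $M<\infty$ experiments. The outcome of $e$ has a positive density $f(y,\theta,e)$ with respect to $\mu_e$, abbreviated $f_\theta$. For a probability distribution $\lambda$ on the experiments, put

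$$I(\theta,\varphi,e)=\int f_\theta\log\frac{f_\theta}{f_\varphi}\,d\mu_e,\qquad I(\theta,\varphi,\lambda)=\sum_e\lambda_eI(\theta,\varphi,e),\qquad I(\theta)=\max_\lambda\inf_{\varphi\in a(\theta)}I(\theta,\varphi,\lambda).$$

Let $\lambda_\theta$ attain the maximum.

A *procedure* specifies, for each small $c$, a possibly randomized rule for choosing experiments, a stopping time $N$, and a terminal decision. We regard the outcomes of $e$ as read in order from a row $Y_{e,1},Y_{e,2},\dots$. All entries, and any auxiliary randomization, are independent. With unit regret, the risk is $R(\theta)=cE_\theta N+\alpha(\theta)$, where $\alpha$ is the probability of error.

Define

$$d(\theta,\varphi)=\max_e\sup_y|\log f(y,\theta,e)-\log f(y,\varphi,e)|.$$

Let $H(\epsilon)$ be the logarithm of the least size of an $\epsilon$-net in $(\Theta,d)$, and put

$$J(\epsilon)=1+\int_0^1\sqrt{H(\max\{x,\epsilon\})}\,dx,\qquad r(b)=\inf_{0<\epsilon\le1}\{b\epsilon^2+H(\epsilon)+\sqrt b\,J(\epsilon)\}.\tag{3.1}$$

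If $H$ is finite, then $r(b)=o(b)$. If $H(\epsilon)=O(\epsilon^{-p})$, the choice $\epsilon=b^{-1/\max\{4,p+2\}}$ gives $r(b)=O(r_p(b))$.

**4. A corrected likelihood ratio procedure.** Suppose $H$ is finite. Choose $\epsilon$ so that the expression in braces in (3.1) is at most $2r(b)$, and write $H=H(\epsilon)$, $J=J(\epsilon)$. Let $\mathcal N$ be a smallest $\epsilon$-net, and let $\varphi'$ denote a point of $\mathcal N$ nearest to $\varphi$. For $\psi\in\mathcal N$ and $\varphi\in\Theta$ define the score

$$u_{\psi\varphi}(y,e)=\log\frac{f(y,\psi,e)}{f(y,\varphi',e)}-\log\int\frac{f_\psi f_\varphi}{f_{\varphi'}}\,d\mu_e.\tag{4.1}$$

Write $u^{(k)}_{\psi\varphi}$ for its value on trial $k$, and put

$$T_n=\max_{\psi\in\mathcal N}\ \inf_{\varphi\in a(\psi)}\ \sum_{k\le n}u^{(k)}_{\psi\varphi}.$$

Procedure $A^*$ is defined as follows.

(1) Begin by performing each experiment once.

(2) Before trial $k>M$, let $j_e$ be the largest power of 2 not exceeding the number of past trials of $e$. Let $\bar u_{\psi\varphi}(e)$ be the average score of the first $j_e$ of those trials, and put $\beta_k(j)=Jk^{1/4}j^{-3/4}$. Choose, measurably, a pair $(\psi,\lambda)$ maximizing

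$$\inf_{\varphi\in a(\psi)}\sum_e\lambda_e[\bar u_{\psi\varphi}(e)+\beta_k(j_e)].\tag{4.2}$$

Perform the randomized experiment $\lambda^{(k)}=\lambda$.

(3) Stop when $T_n\ge b+H$, and accept the hypothesis containing a point $\psi$ which attains $T_n$.

Rounding $\varphi$ to $\varphi'$ could by itself cost order $\epsilon$ per trial. The second term of (4.1) reduces the cost to order $\epsilon^2$.

**5. The main theorems.** Theorem 1 bounds the remainder under $A^*$ by a multiple of $r(b)$, at all states simultaneously.

Theorem 2 concerns one state and procedures whose error probabilities are all at most $c$. It brackets the best remainder by Gaussian quantities which depend only on the means and covariances of the log likelihood ratios.

Theorem 3 shows that the orders $r_p$ cannot be improved, and that Albert's assumptions alone imply no rate. It assumes of a competing procedure only what Theorem 5 of [1] assumes: the risk is $O(cb)$ at each state, with no uniformity.

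Theorem 4 shows that Albert's increase of the threshold is necessary, and that for $p>2$ no choice of fixed thresholds gives his stopping rule the guarantee of $A^*$.

**6. The assumptions.** We assume throughout:

D1: The distance $d$ is finite, and $\Theta_1$ and $\Theta_2$ are compact under $d$.

D2: $I_0=\inf_\theta I(\theta)>0$.

Let $\Delta$ be the diameter of $\Theta$. Since $I(\theta,\varphi,e)\le d(\theta,\varphi)\le\Delta$, the hypotheses are at distance at least $I_0$. The letters $C$ and $\kappa$ denote positive constants which may change from line to line and may depend on the problem, but not on $c$.

We use the following standard facts from [4] and [15].

(a) *Chaining.* Let $\mathcal N$ be a smallest $\epsilon$-net. Suppose that $E\exp\{x(\xi_\psi-\xi_\chi)\}\le\exp\{x^2n\,d(\psi,\chi)^2/2\}$ for all real $x$ and all $\psi,\chi\in\mathcal N$. Then, for each $q\ge1$,

$$\Big\|\max_{\psi,\chi\in\mathcal N}|\xi_\psi-\xi_\chi|\Big\|_q\le C_q\sqrt n\,J(\epsilon).$$

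By Hoeffding's lemma, this applies to sums of $n$ conditionally centered log likelihood ratios.

(b) *Bounded differences.* If changing any one of $n$ independent variables changes $\xi$ by at most $\gamma$, then $\operatorname{Var}\xi\le n\gamma^2/4$ and $P[|\xi-E\xi|\ge x]\le2\exp\{-2x^2/(n\gamma^2)\}$.

(c) *Gaussian bounds.* Let $(W_1,\dots,W_L)$ be centered Gaussian. For positive weights $w_i$, Poincaré's inequality gives $\operatorname{Var}\log\sum_iw_i\exp W_i\le\max_i\operatorname{Var}W_i$. If $E(W_i-W_j)^2\ge\rho^2$ for all $i\ne j$, Sudakov's inequality gives $E\max_iW_i\ge\kappa\rho\sqrt{\log L}$.

**7. Bounds on the risk under $A^*$.** Since $r(b)=o(b)$, we may take $c$ so small that $\epsilon<I_0$, $6\epsilon^2\le I_0/2$, $H\le b$ and $J\le\sqrt b$. In particular, $\theta'$ and $\theta$ lie in the same hypothesis. The constants in this section do not depend on $\theta$.

LEMMA 1. *For every experiment $e$, all $\theta,\varphi\in\Theta$ and all $\psi\in\mathcal N$,*

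$$E_\varphi\exp u_{\psi\varphi}=1,\qquad E_\theta u_{\psi\varphi}\le I(\theta,\varphi,e),\qquad E_\theta u_{\theta'\varphi}\ge I(\theta,\varphi,e)-3\epsilon^2.$$

PROOF. The first assertion is immediate from (4.1). The second follows by applying Jensen's inequality to $E_\theta\log[(f_\varphi/f_\theta)\exp u_{\psi\varphi}]$.

For the third, put $w=\log(f_\varphi/f_{\varphi'})$, so that $|w|\le\epsilon$. Then

$$E_\theta u_{\theta'\varphi}=I(\theta,\varphi,e)-I(\theta,\theta',e)+E_\theta w-\log E_{\theta'}\exp w.$$

Hoeffding's lemma gives $\log E_{\theta'}\exp w\le E_{\theta'}w+\epsilon^2/2$. Applied under $\theta$ to $\log(f_{\theta'}/f_\theta)$, it gives $I(\theta,\theta',e)\le\epsilon^2/2$. Finally, $|E_\theta w-E_{\theta'}w|\le\epsilon(\exp\epsilon-1)\le2\epsilon^2$. ∎

LEMMA 2. *Let the sampling rule of $A^*$ run without stopping. Under $\theta$ there is a nondecreasing sequence of nonnegative random variables $\Gamma_n$ such that, for $n\ge1$,*

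$$T_n\ge n(I(\theta)-6\epsilon^2)-\Gamma_n,\qquad\|\Gamma_n\|_4\le CJ\sqrt n.$$

PROOF. Let $D_{e,j}$ be the largest absolute difference, over $\psi$ and $\varphi$, between $E_\theta u_{\psi\varphi}$ and the average score of the first $j$ entries of row $e$. The second term of (4.1) cancels in this difference. Thus 6(a) gives $\|D_{e,j}\|_{16}\le CJ/\sqrt j$. Put

$$\xi_k=\sum_e\ \sum_{j=1,2,4,\dots;\ j\le k}(D_{e,j}-\beta_k(j))^+.$$

Since $(x-\beta)^+\le x^4/\beta^3$,

$$\|\xi_k\|_4\le CJk^{-3/4}\sum_{j=1,2,4,\dots;\ j\le k}j^{1/4}\le CJ/\sqrt k.\tag{7.1}$$

Let $B_k=\sum_e\lambda_e^{(k)}\beta_k(j_e)$. By Lemma 1, the value of (4.2) at $(\theta',\lambda_\theta)$ is at least $I(\theta)-3\epsilon^2-\xi_k$. Its value at the chosen pair $(\psi,\lambda^{(k)})$ is at most $I(\theta,\varphi,\lambda^{(k)})+2B_k+\xi_k$, for each $\varphi\in a(\psi)$. Hence

$$I(\theta,\varphi,\lambda^{(k)})\ge I(\theta)-3\epsilon^2-2B_k-2\xi_k\tag{7.2}$$

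for $\varphi\in a(\psi)$. If $a(\psi)\ne a(\theta)$, we may take $\varphi=\theta$, which shows that the right side is nonpositive. In either case, therefore, (7.2) holds for all $\varphi\in a(\theta)$.

Now $B_k$ is the conditional mean of $\beta_k(j_e)$ for the experiment $e$ actually performed on trial $k$. The sum of these realized values up to trial $n$ is always at most

$$\bar B=MJn^{1/4}\sum_{i\le n}(i/2)^{-3/4}\le CJ\sqrt n.$$

Thus, given the first $k-1$ trials, $B_k+\dots+B_n$ has conditional mean at most $\bar B$. Expanding the fourth power over ordered indices and conditioning successively gives

$$E_\theta\Big(\sum_{M<k\le n}B_k\Big)^4\le4!\,\bar B^4.\tag{7.3}$$

Let $Q_n$ be the supremum, over $i\le n$ and $\varphi$, of the absolute difference between $\sum_{k\le i}u^{(k)}_{\theta'\varphi}$ and the sum of the conditional means of its terms. By 6(a) and Doob's inequality, the first term of (4.1) contributes at most $CJ\sqrt n$ to $\|Q_n\|_4$. The second term is bounded by 1 and does not involve $y$. Its contribution is therefore at most $\sum_e\max_{i\le n}|N_e(i)-\sum_{k\le i}\lambda^{(k)}_e|$, where $N_e(i)$ counts the trials of $e$. This has norm at most $C\sqrt n$.

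Lemma 1 and (7.1)–(7.3) now give the conclusion with

$$\Gamma_n=M\Delta+Q_n+2\sum_{M<k\le n}(B_k+\xi_k).\qquad∎$$

THEOREM 1. *Assume* D1 *and* D2. *For all sufficiently small $c$ and all $\theta\in\Theta$, procedure $A^*$ satisfies*

$$\alpha(\theta)\le c,\qquad R(\theta)\le c\,[\,b/I(\theta)+Cr(b)\,].$$

*If $H(\epsilon)=O(\epsilon^{-p})$, then $r(b)$ may be replaced by $r_p(b)$.*

PROOF. An error under $\varphi$ requires $\exp\sum_{k\le n}u^{(k)}_{\psi\varphi}$ to reach $\exp(b+H)$ for some $\psi\in\mathcal N$. By Lemma 1, each of these $\exp H$ processes is a nonnegative martingale with mean one. The maximal inequality gives $\alpha(\varphi)\le c$.

Put $I'=I(\theta)-6\epsilon^2$ and $n_0=\lceil2(b+H)/I'\rceil$. Applying Lemma 2 just before trial $\min\{N,n_0\}$ gives

$$I'(\min\{N,n_0\}-1)\le b+H+\Gamma_{n_0}.$$

If $N>n\ge n_0$, then $\Gamma_n\ge nI'/2$. Hence $P_\theta[N>n]\le CJ^4/n^2$ for $n\ge n_0$. Therefore

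$$E_\theta N\le1+(b+H)/I'+CJ\sqrt b+CJ^4/b\le b/I(\theta)+C(b\epsilon^2+H+J\sqrt b).\qquad∎$$

**8. The least expected sample size at a given state.** Fix $\theta$, say in $\Theta_1$, and write $I=I(\theta)$. Let $N^*(c)$ be the infimum of $E_\theta N$ over procedures which, at every state, terminate and have error probability at most $c$.

An *allocation* is a vector $t=(t_e)$ of nonnegative integers. Put $|t|=\sum_et_e$ and $I_t(\varphi)=\sum_et_eI(\theta,\varphi,e)$. In this section $\pi$ ranges over finitely supported distributions on $\Theta_2$.

Let $Z_e(\varphi)$ be independent centered Gaussian processes, one for each $e$, having the covariances under $\theta$ of

$$g_\varphi(y,e)=\log[f(y,\varphi,e)/f(y,\theta,e)]+I(\theta,\varphi,e).$$

DEFINITION. The Gaussian free energy at $\theta$ is

$$\Psi_s(n)=\min_{|t|=n}\ \sup_\pi\ E\log\sum_\varphi\pi(\varphi)\exp\Big\{s\sum_e\sqrt{t_e}\,Z_e(\varphi)-I_t(\varphi)+nI\Big\}.\tag{8.1}$$

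We compare it with its counterpart for the actual observations. Let $X_t(\varphi)=\sum_e\sum_{i\le t_e}g_\varphi(Y_{e,i},e)$, and put

$$\ell(t,\pi)=-\log\sum_\varphi\pi(\varphi)\exp\{X_t(\varphi)-I_t(\varphi)\},\qquad K(t,\pi)=E_\theta\,\ell(t,\pi).$$

These are the log likelihood ratio and the Kullback–Leibler number of $\theta$ against the mixture. Define

$$K_n=\max_{|t|=n}\inf_\pi K(t,\pi),\qquad F(n)=nI-K_n.$$

Taking point masses for $\pi$ shows that $F(n)\ge0$ and $\Psi_s(n)\ge0$.

LEMMA 3. *For each $\delta>0$ there is a constant $C_\delta$ such that $|F(n+k)-F(n)|\le\delta k+C_\delta$ for all $n,k\ge0$.*

PROOF. Put $\omega(n)=\max_{|t|=n}E_\theta\sup_\varphi|X_t(\varphi)|$. Approximation by finite nets shows that $\omega(n)=o(n)$.

Let $\nu$ be the posterior obtained from $\pi$ after allocation $t$. Then

$$\ell(t,\pi)=\sum_\varphi\nu(\varphi)[I_t(\varphi)-X_t(\varphi)]+\sum_\varphi\nu(\varphi)\log\frac{\nu(\varphi)}{\pi(\varphi)}.$$

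The last sum is nonnegative, so

$$E_\theta\sum_\varphi\nu(\varphi)I_t(\varphi)\le K(t,\pi)+\omega(|t|).\tag{8.2}$$

Taking for $t$ a rounding of $n\lambda_\theta$, we find $F(n)\le\omega(n)+M\Delta=o(n)$.

The chain rule gives

$$K(t+v,\pi)=K(t,\pi)+E_\theta K(v,\nu).\tag{8.3}$$

Hence $F(n+k)\le F(n)+F(k)\le F(n)+\delta k+C_\delta$.

For the other direction, take any allocation of size $n+k$, with $n\ge1$. Multiply it by $n/(n+k)$ and round, so as to write it as $t+v$ with $|t|=n$ and $0\le v_e\le(k/n)(t_e+1)+1$. Jensen's inequality gives $K(v,\nu)\le\sum_\varphi\nu(\varphi)I_v(\varphi)$. Using (8.2), (8.3) and $K_n\le nI$, we obtain

$$K_{n+k}\le K_n+kI+k(\omega(n)+M\Delta)/n+M\Delta.$$

This proves $F(n+k)\ge F(n)-\delta k-M\Delta$ for large $n$. For the remaining $n$, $F(n)$ is bounded and $F(n+k)\ge0$. ∎

LEMMA 4. *Let $n_b$ be the least $n$ with $K_n\ge b$. Then $N^*(c)=n_b+O(\sqrt{b\log b})$.*

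PROOF. By Lemma 3, $n_b\sim b/I$ and $K_{n+k}-K_n\ge kI/2-C$. One observation changes $\ell(t,\pi)$ by at most $2\Delta$. By 6(b), there is an $x=O(\sqrt{b\log b})$ such that

$$P_\theta[\,|\ell(t,\pi)-K(t,\pi)|>x\,]\le b^{-M-2}\tag{8.4}$$

for all $\pi$ and all $|t|\le2b/I$.

*Upper bound.* There is an allocation $t$ of size $n_b+O(\sqrt{b\log b})$ with $\inf_\pi K(t,\pi)\ge b+x+\log2$. Consider randomized tests based on this allocation which accept $\Theta_1$ with $P_\theta$-probability at least $1-b^{-2}$. They form a convex, weak\* compact set.

For each $\pi$, this set contains the test which accepts $\Theta_1$ when $\ell(t,\pi)\ge b+\log2$. That test accepts with probability at most $c/2$ under the mixture $\pi$. The acceptance probability is affine in $\pi$, and affine and continuous in the test. The minimax theorem [14] therefore supplies one test in the set whose acceptance probability is at most $c/2$ throughout $\Theta_2$.

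Perform this test. If it does not accept $\Theta_1$, run $A^*$ afresh with $c/2$ in place of $c$. All error probabilities are at most $c$, and $E_\theta N\le|t|+O(1/b)$.

*Lower bound.* There is an $m=n_b-O(\sqrt{b\log b})$ with $K_m\le b-x-(M+2)\log b-1$. For each $t$ of size $m$, choose $\pi_t$ with $K(t,\pi_t)\le K_m+1$.

Take any procedure allowed in the definition of $N^*$. If it stops before trial $m$, append trials of $e_1$ until there are $m$. Let $\mathcal B_t$ be the event that it accepts $\Theta_1$ by trial $m$ and that the first $m$ trials have allocation $t$. This event is determined by the first $t_e$ entries of each row and the auxiliary randomization. Its probability under the mixture $\pi_t$ is at most $c$. Thus

$$P_\theta(\mathcal B_t)\le c\exp\{b-(M+2)\log b\}+P_\theta[\ell(t,\pi_t)>b-(M+2)\log b]\le2b^{-M-2}.$$

There are at most $(m+1)^M$ allocations. Hence $P_\theta[N\le m]\le c+O(b^{-2})$, and $E_\theta N\ge m-o(1)$. ∎

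LEMMA 5. *For $0<\delta\le1/2$ there is a constant $C_\delta$ such that*

$$\Psi_{1-\delta}(n)-C_\delta\sqrt n\ \le\ F(n)\ \le\ \Psi_{1+\delta}(n)+C_\delta\sqrt n.$$

PROOF. Observe that $F(n)$ is (8.1) with $X_t(\varphi)$ in place of the Gaussian term. Fix $t$, and partition $\Theta_2$ into $L$ sets of diameter at most $\eta$, where $\eta$ will depend only on $\delta$.

The logarithm of a mixture over $\pi$ is at most the largest of the logarithms obtained by conditioning $\pi$ on one of these sets. By 6(b) and 6(c), each of the latter has variance at most $Cn$, both in the actual problem and in the Gaussian problem with $s\le2$. The mean of their maximum thus exceeds the largest of their means by at most $\sqrt{CLn}$. At this cost we may restrict both suprema to distributions $\pi$ whose support has diameter at most $\eta$.

Fix such a $\pi$. Replace the terms $g_\varphi(Y_{e,i},e)$, one at a time, by independent copies of $sZ_e(\varphi)$. Condition on all terms except the one being replaced. We must then compare

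$$E\log\sum_\varphi\nu(\varphi)\exp g_\varphi\qquad\text{and}\qquad E\log\sum_\varphi\nu(\varphi)\exp\{sZ_e(\varphi)\},\tag{8.5}$$

for a fixed probability distribution $\nu$ on the support of $\pi$.

Subtract from $g_\varphi$ and $Z_e(\varphi)$ their $\nu$-averages, and call the results $\tilde g_\varphi$ and $\tilde Z_\varphi$. This changes neither quantity in (8.5), because the averages have mean zero. We have $|\tilde g_\varphi|\le2\eta$. Put $v_\varphi=E\tilde g_\varphi^2=E\tilde Z_\varphi^2$ and $V=\sum_\varphi\nu(\varphi)v_\varphi$.

Since $\sum_\varphi\nu(\varphi)\tilde g_\varphi=0$, Taylor's formula shows that the first quantity is $(1+O(\eta))V/2$. The second is $E\log(1+\zeta)$, where

$$\zeta=\sum_\varphi\nu(\varphi)[\exp(s\tilde Z_\varphi)-1-s\tilde Z_\varphi]\ge0.$$

Here $E\zeta=(1+O(\eta^2))s^2V/2$, and Jensen's inequality gives $E\zeta^2\le C\sum_\varphi\nu(\varphi)v_\varphi^2\le C\eta^2V$. Since $\zeta-\zeta^2/2\le\log(1+\zeta)\le\zeta$, the second quantity is $(s^2+O(\eta^2))V/2$.

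The implied constants are absolute. For small enough $\eta$, every replacement therefore weakly increases the expectation if $s=1+\delta$, and weakly decreases it if $s=1-\delta$. The sum of $t_e$ copies of $Z_e$ is distributed as $\sqrt{t_e}Z_e$. Taking the supremum over $\pi$ and the minimum over $t$ completes the proof. ∎

THEOREM 2. *Assume* D1 *and* D2, *and put $n=\lfloor b/I(\theta)\rfloor$. There is a constant $C$ such that, for each $0<\delta\le1/2$ and all sufficiently small $c$,*

$$(1-\delta)\Psi_{1-\delta}(n)-C\sqrt{b\log b}\ \le\ I(\theta)N^*(c)-b\ \le\ (1+\delta)\Psi_{1+\delta}(n)+C\sqrt{b\log b}.\tag{8.6}$$

*If also $H(\epsilon)=O(\epsilon^{-p})$ with $p\ge2$, then*

$$I(\theta)N^*(c)=b+\Psi_1(n)+o(r_p(b)).\tag{8.7}$$

PROOF. Put $k=n_b-n$, which is nonnegative. Lemma 3 gives $K_{n_b}=b+O(1)$. Thus $In_b-b$ equals both $kI+O(1)$ and $F(n+k)+O(1)$. Applying Lemma 3 again, with a sufficiently small tolerance, gives

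$$|In_b-b-F(n)|\le\delta F(n)+C_\delta.$$

Lemmas 4 and 5 now yield (8.6).

For (8.7), let $q_t(s)$ be the supremum over $\pi$ in (8.1). It is even and convex in $s$, hence nondecreasing for $s\ge0$. Put $W(\varphi)=\sum_e\sqrt{t_e}Z_e(\varphi)$, and take the net of Section 4. Since $\operatorname{Var}(W(\varphi)-W(\varphi'))\le n\epsilon^2$, Jensen's inequality and 6(a) give

$$q_t(2)-q_t(0)\le2E\max_{\psi\in\mathcal N}W(\psi)+\sup_\varphi\log E\exp\{2W(\varphi)-2W(\varphi')\}\le Cr(b).$$

By convexity, $q_t$ has Lipschitz constant $Cr(b)$ on $[0,3/2]$. Hence $|\Psi_{1\pm\delta}(n)-\Psi_1(n)|\le C\delta r(b)$. When $t$ is a rounding of $n\lambda_\theta$, we have $q_t(0)\le M\Delta$, so $\Psi_1(n)\le Cr(b)$. Finally, $\sqrt{b\log b}=o(r_p(b))$ for $p\ge2$. Let $c\to0$ and then $\delta\to0$ in (8.6). ∎

COROLLARY. *Let $p>2$. Suppose there are $\kappa,\epsilon_0>0$ such that, for every $\lambda$ and every $\epsilon<\epsilon_0$, the set $\{\varphi\in a(\theta):I(\theta,\varphi,\lambda)\le I(\theta)\}$ contains at least $\exp(\kappa\epsilon^{-p})$ states, any two of which satisfy*

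$$\sum_e\lambda_e\operatorname{Var}_\theta\log[f(Y_e,\varphi,e)/f(Y_e,\psi,e)]\ge\epsilon^2.$$

*Then $\liminf_{c\to0}\,[N^*(c)-b/I(\theta)]/b^{p/(p+2)}>0$.*

PROOF. Given $t$, take $\lambda=t/n$, and let $\pi$ be uniform on $L=\lceil\exp(\kappa\epsilon^{-p})\rceil$ such states. Keep only the largest term of the sum in (8.1). By 6(c),

$$\Psi_{1/2}(n)\ge\kappa'\epsilon\sqrt{n\log L}-\log L.$$

Take $\epsilon$ to be a sufficiently large constant multiple of $n^{-1/(p+2)}$, and apply (8.6). ∎

**9. Comparison with other procedures.** We now specify the prototype. Let $m_1,m_2,\dots$ be positive integers. The outcome of $e_1$ is a sign $y$. The outcome of $e_2$ is a sequence $(U_k,V_k)_{k\ge1}$, where $U_k\in\{1,\dots,m_k\}$ and $V_k=\pm1$. Under the reference measures, all these coordinates are independent and uniform.

Let $\Sigma$ be the set of sign arrays $\sigma=(\sigma_{k,i})$, $1\le i\le m_k$. Put $\Theta_1=\{\theta_0\}$ and $\Theta_2=\{\varphi_*\}\cup\Sigma$. Define

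$$f(y,\varphi_*,e_1)=\frac{\exp y}{\cosh1},\qquad f((U,V),\sigma,e_2)=\prod_k\frac{\exp(2^{-k}\sigma_{k,U_k}V_k)}{\cosh2^{-k}},$$

and let every other density be identically 1. All log densities are bounded in absolute value by 2. With $I_1=\log\cosh1$ and $I_2=\sum_k\log\cosh2^{-k}$, we have

$$1/I(\theta_0)=1/I_1+1/I_2.\tag{9.1}$$

The distance between two arrays is the sum of $2^{1-k}$ over the levels on which they differ. Hence $d$ induces the product topology on $\Sigma$, and D1 holds. The function $I$ is positive and is constant on $\Sigma$, so D2 holds.

Albert's assumptions hold with $\Theta^*=\Theta$. Distinct states have distinct laws under some experiment, and $\Theta$ is a compact metric space. The log densities are bounded and are continuous in the state, uniformly in the outcome. These facts give A1–A9, B2, B3 and C1. The sets $\{\theta_0\}$, $\{\varphi_*\}$ and $\Sigma$ are open, and his $I(\theta,\gamma)$ and $\lambda_\theta^\gamma$ are constant on each. Together with D2, this gives B1 and B4–B6.

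We use two choices of the $m_k$.

*Case (a).* Given $p>0$, let $m_k=\lceil2^{pk}\rceil$. Fixing the first $k$ levels determines an array to within distance $2^{1-k}$, so $H(\epsilon)=O(\epsilon^{-p})$.

*Case (b).* Let $h(b)=o(b)$ be given; we may assume $h(b)\ge\sqrt b$. Choose a strictly increasing sequence $m_k$ such that $h(b)\le8^{-k-1}b$ whenever $b^2>m_k$. If $k(b)$ is the least $k$ with $m_k\ge b^2$, then

$$k(b)\to\infty,\qquad h(b)\le8^{-k(b)}b\quad\text{for large }b.\tag{9.2}$$

Let $S_{k,i}(n)$ be the sum of the signs $V_k$ over those of the first $n$ entries of row $e_2$ in which $U_k=i$. Let $N_1$ and $N_2$ be the total numbers of trials of $e_1$ and $e_2$.

LEMMA 6. *There is an absolute constant $\kappa>0$ such that*

$$E_{\theta_0}\sum_i\log\cosh(2^{-k}S_{k,i}(n))\ge\kappa\min\{4^{-k}n,\ 2^{-k}\sqrt{nm_k}\}.$$

PROOF. Write $S=S_{k,i}(n)$, $z=2^{-k}$ and $v=n/m_k$. Then $ES^2=v$ and $ES^4\le v+3v^2$, so $E|S|^3\le v\sqrt{1+3v}$. Use $\log\cosh x\ge x^2/[3(1+|x|)]$ and the Cauchy–Schwarz inequality to get

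$$3E\log\cosh(zS)\ge\frac{z^2v^2}{v+zE|S|^3}\ge\frac{z^2v}{1+z\sqrt{1+3v}}\ge\frac{z^2v}{2+z\sqrt{3v}}.$$

Multiply by $m_k$. ∎

THEOREM 3. *In the prototype, let a procedure have $R(\theta)=O(cb)$ for each $\theta\in\Theta$. In case (a),*

$$\liminf_{c\to0}\frac{R(\theta_0)-cb/I(\theta_0)}{c\,r_p(b)}>0.$$

*In case (b), $R(\theta_0)\ge c[b/I(\theta_0)+h(b)]$ for all sufficiently small $c$.*

PROOF. We first extract some uniformity from the hypothesis. For fixed $c$, the probability of accepting $\Theta_1$ within $n$ trials is continuous in $\sigma$. Its supremum over $n$, which is $\alpha(\sigma)$, is therefore lower semicontinuous. The sets

$$\{\sigma:\alpha(\sigma)\le Wcb\ \text{ for all }c<1/W\},$$

with $W$ ranging over large integers, are closed and cover $\Sigma$. By Baire's theorem, one of them contains a cylinder obtained by fixing the signs on the levels below some $k_0$. Let $\pi$ be uniform on this cylinder.

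After $n$ trials of $e_2$, the log likelihood ratio of $\theta_0$ against this mixture is $nI_2-X_n-G_n$, where

$$X_n=\sum_{k<k_0}\sum_i2^{-k}\sigma_{k,i}S_{k,i}(n),\qquad G_n=\sum_{k\ge k_0}\sum_i\log\cosh(2^{-k}S_{k,i}(n)).$$

Under $\theta_0$, $X$ is a martingale and $G$ is a submartingale. Both have bounded increments, and $0\le G_n\le n$. The martingale and submartingale properties persist along the trials of the procedure, since $e_1$ changes neither process.

The information in the stopped record is at least that in the terminal decision. Since $E_{\theta_0}N<\infty$, optional stopping gives

$$I_2E_{\theta_0}N_2-E_{\theta_0}G_{N_2}\ge(1-\alpha(\theta_0))\log\frac1{Wcb}-\log2=b-O(\log b).\tag{9.3}$$

The same argument with $\varphi_*$ gives $I_1E_{\theta_0}N_1\ge b-O(\log b)$.

Put $n=\lfloor b/4\rfloor$. On $[N_2<n]$, the likelihood ratio of $\theta_0$ against the mixture is at most $\exp(b/2)$. Hence

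$$P_{\theta_0}[N_2<n]\le\alpha(\theta_0)+Wcb\exp(b/2)=o(1/b).$$

It follows that

$$E_{\theta_0}G_{N_2}\ge E_{\theta_0}G_{\min\{N_2,n\}}\ge E_{\theta_0}G_n-o(1).$$

Combining these bounds with (9.1) and Lemma 6,

$$E_{\theta_0}N\ge\frac b{I(\theta_0)}+\kappa\sum_{k\ge k_0}\min\{4^{-k}b,\ 2^{-k}\sqrt{bm_k}\}-O(\log b).\tag{9.4}$$

Consider case (a). If $p<2$, the term $k=k_0$ has order $\sqrt b$. If $p=2$, every term with $k_0\le k\le\frac14\log_2b$ is at least $\sqrt b$. If $p>2$, the term with $2^k$ nearest to $b^{1/(p+2)}$ has order $b^{p/(p+2)}$.

In case (b), the term $k=k(b)$ equals $4^{-k(b)}b$. By (9.2), it eventually exceeds every fixed multiple of $h(b)$. ∎

**10. Bounds for likelihood ratio stopping rules.** Let $L_{in}$ be the supremum over $\Theta_i$ of the log likelihood after $n$ trials. A *likelihood ratio procedure* may choose its experiments in any way. It stops the first time that $L_{1n}-L_{2n}\ge A_1$, accepting $\Theta_1$, or $L_{2n}-L_{1n}\ge A_2$, accepting $\Theta_2$. The thresholds $A_1,A_2>0$ may be any functions of $c$. This class contains Albert's procedures, however their parameters are made to depend on $c$.

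LEMMA 7. *In the prototype, suppose a likelihood ratio procedure terminates under every $\sigma\in\Sigma$ and has $\alpha(\sigma)\to0$ for each $\sigma$. There is an absolute constant $C$ such that, for all sufficiently small $c$, if $A_2\le2b$ and $m_k\ge Cb$, then*

$$\alpha(\theta_0)\ge\min\{\exp(-b/2),\ \exp(-A_2-3+2^{-k}b/32)\}.$$

PROOF. Suppose $\alpha(\theta_0)<\exp(-b/2)$. Let $\bar P$ be the uniform mixture over $\Sigma$, and put $n_2=\lceil3b/I(\sigma)\rceil$, which does not depend on $\sigma$. We claim that

$$\bar P[\,\Theta_2\text{ is accepted and }b/8\le N_2\le n_2\,]\to1.\tag{10.1}$$

Indeed, $\Theta_2$ is accepted with probability tending to one, by dominated convergence. The $\bar P$-probability of accepting it with $N_2<b/8$ is at most $\exp(b/4)\alpha(\theta_0)$, which tends to zero. Finally, the log likelihood ratio of the true $\sigma$ against $\theta_0$, over the first $n_2$ entries of row $e_2$, exceeds $2b$ with probability tending to one. When it does, $N_2\le n_2$.

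Among these $n_2$ entries, the expected number of pairs with the same $U_k$ is at most $n_2^2/(2m_k)$. For large $C$ this is at most $b/320$. With probability at least $9/10$, then, there are at most $b/32$ such pairs. By (10.1), there is an event $\mathcal B$, determined by the stopped record, with $\bar P(\mathcal B)\ge1/2$, on which $\Theta_2$ is accepted and at least $b/16$ coins on level $k$ have been tossed exactly once.

Relative to $\theta_0$, the log likelihood maximized over $\Sigma$ and the log likelihood of $\bar P$ are, respectively,

$$\sum_{j,i}2^{-j}|S_{j,i}(N_2)|-N_2I_2\qquad\text{and}\qquad\sum_{j,i}\log\cosh(2^{-j}S_{j,i}(N_2))-N_2I_2.\tag{10.2}$$

The first is at most $A_2+2$, because $L_{2n}-L_{1n}$ changes by at most 2 per trial. Every coin contributes a nonnegative amount to the difference between the two. A coin on level $k$ which is tossed once contributes $2^{-k}-\log\cosh2^{-k}\ge2^{-k-1}$. On $\mathcal B$, the second expression is thus at most $A_2+2-2^{-k}b/32$. Changing measure,

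$$\alpha(\theta_0)\ge P_{\theta_0}(\mathcal B)\ge\tfrac12\exp(-A_2-2+2^{-k}b/32).\qquad∎$$

THEOREM 4. *In case (a) with $p>2$, let $g(b)=\kappa b^{1-1/p}$, for a suitable $\kappa>0$ depending only on $p$. In case (b), let $g(b)=h(b)$. For each likelihood ratio procedure, the following hold when $c$ is sufficiently small.*

(i) *If it uses Chernoff's thresholds $A_1=A_2=b$ and terminates at every state, then $\alpha(\theta_0)\ge c\exp g(b)$.*

(ii) *If $R(\theta)=O(cb)$ for each $\theta$, then $R(\varphi_*)\ge c[b/I(\varphi_*)+g(b)]$.*

PROOF. In case (a), take the least $k$ allowed by Lemma 7, so that $2^{-k}b$ has order $b^{1-1/p}$. In case (b), take $k=k(b)$ and use (9.2). In either case we can arrange that $2^{-k}b/32\ge3g(b)$ for large $b$.

With Chernoff's thresholds, an error under $\sigma$ requires the likelihood ratio of $\theta_0$ against $\sigma$ to reach $1/c$. Hence $\alpha(\sigma)\le c$, and Lemma 7 gives (i).

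Under the hypothesis of (ii), $\alpha(\theta_0)=O(cb)$. Lemma 7 then forces $A_2\ge A$, where $A=b+2g(b)$; if $A_2>2b$ this is automatic. Let $\tau$ be the number of entries of row $e_1$ needed for the log likelihood ratio of $\varphi_*$ against $\theta_0$ to reach $A$. Under $\varphi_*$ this ratio is a random walk with bounded increments and drift $I(\varphi_*)<1$. Hence

$$E_{\varphi_*}\tau\ge A/I(\varphi_*),\qquad E_{\varphi_*}\tau^2=O(b^2).$$

Put $O_n=\sum_{j,i}2^{-j}|S_{j,i}(n)|$. By (10.2), $N\ge\tau$ unless the procedure errs or $O_n-nI_2\ge A$ for some $n$. Since $O_n\le n$, the latter requires $n\ge b$. Under $\varphi_*$ the coins in row $e_2$ are fair, so

$$E_{\varphi_*}O_n\le\sum_j2^{-j}\min\{n,\sqrt{nm_j}\}=o(n).$$

By 6(b), $P_{\varphi_*}[O_n\ge nI_2]$ decreases exponentially in $n$. Thus $P_{\varphi_*}[N<\tau]$ is exponentially small in $b$. The Cauchy–Schwarz inequality gives $E_{\varphi_*}N\ge E_{\varphi_*}\tau-o(1)$, which proves (ii). ∎

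For $p>2$ we have $1-1/p>p/(p+2)$. Thus the remainder under $A^*$ is smaller, by a power of $b$, than that of every procedure covered by (ii). Part (i), in case (b), shows that Albert's estimate $c\exp o(b)$ for the error of Chernoff's stopping rule cannot be sharpened under his assumptions.

**11. Concluding remarks.** (a). The order $b^{p/(p+2)}$ occurs in ordinary goodness-of-fit testing. Take one experiment with outcomes in $[0,1]^D$, and let $\Theta_1$ consist of the uniform law $\theta$. Let $\Theta_2$ consist of the densities $\varphi$ proportional to $\exp w$ for which $I(\theta,\varphi,e)\ge I_*$ and $w$ is Hölder of exponent $s\le1$ with constant at most 1. Here $I_*>0$ is small and fixed, and $s<D/2$. Then D1 and D2 hold, and the usual grid approximation gives $H(\epsilon)=O(\epsilon^{-D/s})$.

Fix a nonzero $w_0$ with Hölder constant $1/2$, supported in one half of the cube, and let $I_*$ be less than its information number. To $xw_0$ add, in the other half, disjoint antisymmetric bumps with arbitrary signs, of height of order $\epsilon$ and width $\epsilon^{1/s}$. The information number $\log\int\exp w-\int w$ does not depend on the signs. By continuity it equals $I_*$ for some $x\in(0,1)$. The Varshamov–Gilbert lemma now supplies the separated states required by the Corollary. Together with Theorem 1, this shows that $N^*(c)-b/I_*$ has exact order $b^{D/(D+2s)}$.

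(b). Entropy governs the worst case, but a particular problem can be much easier. If each $Z_e$ has a finite expected supremum, then (8.6) gives $N^*(c)=b/I(\theta)+O(\sqrt{b\log b})$, however fast $H$ grows.

(c). Theorem 2 does not resolve terms of order $\sqrt{b\log b}$ or smaller, and the procedure used for its upper bound is tailored to $\theta$. Procedure $A^*$ serves all states at once, but we have shown only that its worst-case order is best possible. Theorem 4 concerns thresholds which do not vary with the trial number, and we have not proved a matching upper bound for such rules. Theorems 1 and 2 do not cover unbounded log likelihood ratios or hypotheses which touch.

## REFERENCES

[1] A. E. ALBERT, "The sequential design of experiments for infinitely many states of nature," *Ann. Math. Stat.*, Vol. 32 (1961), pp. 774–799.

[2] J.-Y. AUDIBERT AND S. BUBECK, "Minimax policies for adversarial and stochastic bandits," *Proceedings of the Conference on Learning Theory*, 2009.

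[3] L. BIRGÉ AND P. MASSART, "Rates of convergence for minimum contrast estimators," *Probab. Theory Related Fields*, Vol. 97 (1993), pp. 113–150.

[4] S. BOUCHERON, G. LUGOSI AND P. MASSART, *Concentration Inequalities*, Oxford University Press, 2013.

[5] P. CARMONA AND Y. HU, "Universality in Sherrington–Kirkpatrick's spin glass model," *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. 42 (2006), pp. 215–222.

[6] N. CESA-BIANCHI AND G. LUGOSI, "Worst-case bounds for the logarithmic loss of predictors," *Machine Learning*, Vol. 43 (2001), pp. 247–264.

[7] H. CHERNOFF, "Sequential design of experiments," *Ann. Math. Stat.*, Vol. 30 (1959), pp. 755–770.

[8] R. DEGENNE, W. M. KOOLEN AND P. MÉNARD, "Non-asymptotic pure exploration by solving games," arXiv:1906.10431, 2019.

[9] R. DEGENNE AND G. SERRÉ, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673, 2026.

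[10] R. KEENER, "Second order efficiency in the sequential design of experiments," *Ann. Statist.*, Vol. 12 (1984), pp. 510–532.

[11] L. LE CAM, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, Vol. 1 (1973), pp. 38–53.

[12] M. POLLAK, "Optimality and almost optimality of mixture stopping rules," *Ann. Statist.*, Vol. 6 (1978), pp. 910–916.

[13] A. RAM AND A. RAMDAS, "The optimal betting wealth growth rate," arXiv:2604.25280, 2026.

[14] M. SION, "On general minimax theorems," *Pacific J. Math.*, Vol. 8 (1958), pp. 171–176.

[15] R. VERSHYNIN, *High-Dimensional Probability*, Cambridge University Press, 2018.

[16] Y. YANG AND A. BARRON, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, Vol. 27 (1999), pp. 1564–1599.

[17] "Beyond KL divergence in sequential experiment design," arXiv:2612.34882, 2026.
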